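# A Short Proof of Fast Optimization with Simple Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

An, Li, Nemala and Visotsky showed that near-optimal recommendations under a single self-attention layer can be found in sub-linear time when the attention matrix has low non-negative rank. We give a short proof of their theorem. After one rounding of the instance, retrieval becomes an exchange between items of the same type, and the knapsack recursion solves ranking exactly. The resulting algorithm runs in time polynomial in $1/\epsilon$ and needs no bound on the dimension of the queries and keys.

## 1 Introduction

A *simple transformer* scores each recommended item by an attention-weighted average over the whole recommended set. Choosing the best $k$ of $n$ items is therefore a non-linear problem, and it must be solved anew for each user. An, Li, Nemala and Visotsky [1] solve it approximately in time sub-linear in $n$, by retrieving a few candidates and then ranking them. Their analysis of ranking takes six steps and seven lemmas. It uses two enumerations of partial solutions, two discretizations, and the rounding of a vertex of a linear program. We address two questions about this argument.

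**1. Simplicity:** How much of this machinery is needed? Appendix B proves the theorem without partial solutions or linear programs. Its ingredients are a one-line estimate for weighted averages, one rounding, an exchange argument and the knapsack recursion.

**2. Strength:** Does the shorter proof lose anything? Theorem 2 recovers the guarantee derived in [1], including item-dependent rewards and approximate factorizations, within the runtime stated there. For non-negative rank $r$, the exponent of $k$ falls from order $r^2/\epsilon$ to $7r$, and the hypothesis $d_{kq}=o(\log n)$ is no longer needed. The statements printed in [1] leave a normalization implicit and misstate an error term. Section 3.1 and the remarks after Theorem 2 give the corrections and explain why they are necessary.

**Literature Review:** The only earlier proofs we know are in [1] and its preprint version [2]. We keep two of their ideas: clustering queries and keys so that $k$ items per cluster suffice, and guessing the linear forms that determine all attention scores. Rounding followed by dynamic programming goes back to the knapsack scheme of Ibarra and Kim [3]. The closest methods are the approximation schemes for a fixed number of ratios due to Mittal and Schulz [4] and Désir, Goyal and Zhang [5]. Here there is one ratio per selected item, but fixing $2r$ sums turns each into a knapsack profit. Our contribution is to put the instance on a grid independent of $n$ *before* both phases, so that one perturbation estimate serves both.

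## 2 Model

Item $i\in[n]$ has a query $q_i\in\mathbb R^{d}$, a key $k_i\in\mathbb R^d$, a value vector $v_i\in\mathbb R^{d_v}$, and a non-decreasing reward function $f_i:\mathbb R\to\mathbb R$. Here $d=d_{kq}\ge1$. Let $\tau$ be the number of distinct reward functions. Put $w_{ij}=\exp(q_i^\top k_j)$, and let $W=\operatorname{softmax}(QK^\top)$ be the matrix $(w_{ij})$ with each row scaled to sum to one. A user $u\in\mathbb R^{d_v}$ assigns item $i$ the *value* $z_i=v_i^\top u$.

**Definition 1 (Score and Reward)** *The score of item $i$ in a set $S\ni i$, and the reward of $S$, are*

$$y_i(S)=\frac{\sum_{j\in S}w_{ij}z_j}{\sum_{j\in S}w_{ij}},\qquad F(S)=\sum_{i\in S}f_i(y_i(S)).$$

The problem analyzed in [1, Appendix C] is

$$\mathrm{OPT}:=\max F(S)\qquad\text{s.t.}\quad S\subset[n],\ |S|\le k. \tag{P}$$

The empty set is feasible, so $\mathrm{OPT}\ge0$. We write $\mathrm{ALG}$ for the reward of an algorithm's output.

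Unless stated otherwise, $\|q_i\|_2,\|k_i\|_2\le R$ for a constant $R>0$, and $|z_i|\le1$. Any other constant bound on $|z_i|$ reduces to this one by rescaling $u$ and the argument of each $f_i$. As in [1], runtimes are *amortized*: work that does not depend on $u$, including factorizing $W$, is done offline. Arithmetic operations and evaluations of $f_i$ have unit cost.

## 3 Theoretical Results

### 3.1 Normalizing the Problem

A purely multiplicative guarantee requires $\mathrm{OPT}$ to be bounded away from zero. This is explicit in [2, Assumption 1(b)] and implicit in [1, Theorem 1]. It holds automatically for a fixed positive reward function such as the logistic function. The values must also be bounded from below, and their minimum does appear in the runtime of [1, Proposition 6]. Neither condition can be removed.

**Proposition 1** *Let $d=d_v=1$, $\tau=2$, $R=\log3$ and $\operatorname{rank}_+(W)\le2$, with 1-Lipschitz rewards and with the $w_{ij}$ given as rationals. Achieving $\mathrm{ALG}>\mathrm{OPT}/2$ is NP-hard in each of the following cases:*

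*(a) $|z_i|\le1$ for all $i$, but $\mathrm{OPT}>0$ may be arbitrarily small;*

*(b) $\mathrm{OPT}\ge1$, but the values are only required to satisfy $z_i\le1$.*

### 3.2 Fast Optimization by Rounding Once

With this normalization we obtain [1, Theorem 1] for every $d$. As in that paper, the algorithm has access to a sub-linear nearest-neighbor search (Definition 2).

**Theorem 1** *Suppose $r=\operatorname{rank}_+(W)$, $\tau$ and the Lipschitz constants of the rewards are $O(1)$, and $\mathrm{OPT}=\Omega(1)$. For all $k\in\mathbb N$ and $\epsilon\in(0,1)$, one can achieve $\mathrm{ALG}\ge(1-\epsilon)\mathrm{OPT}$ in expected amortized runtime*

$$O\big((k/\epsilon)^{\mu}\,n^{1-c(\epsilon,k)}\big),$$

*where $c(\epsilon,k)>0$ and $\mu=O(r)$ does not depend on $\epsilon$.*

Offline, the algorithm rounds the factors of $W$. This divides the items into a small number of *types*, and items of one type differ only in their values.

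**Phase One: Retrieval.** From each type, keep $k$ items of approximately largest value. Any feasible set can be moved into these candidates without changing a rounded attention weight.

**Phase Two: Ranking.** The rounded scores depend on the chosen set only through $2r$ sums, which lie in a small grid. Once these sums are fixed, the reward is additive. Solve one knapsack problem per grid point and return the best solution.

## A Proof of Proposition 1

This appendix justifies the normalization and is not used in the proof of Theorem 1.

Given integers $c_1,\dots,c_{2s}$, it is NP-complete to decide whether some $s$ of them sum to zero. This is equal-cardinality Partition [6, Problem SP12] after subtracting the mean and clearing denominators. Let $U=2\max\{1,\max_j|c_j|\}$ and $x_j=c_j/U$. Set $k=s+2$, $u=1$ and $\theta=1/(6ksU)$. Create the following items:

- For each $j\in[2s]$, an ordinary item with query $0$, key $\log\frac{1-x_j}{1+x_j}$, value $\frac{1+x_j}{2s}$ and reward $0$.
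- Two special items with queries $0$ and $1$. Each has key $0$, value $-1/4$ and reward $f(y)=\min\{\theta,\max\{0,y+\theta\}\}$.

All $w_{ij}$ lie in $[1/3,3]$. Since $W$ has at most two distinct rows, $\operatorname{rank}_+(W)\le2$.

A set with reward above $\theta$ consists of both special items and a set $T$ of at most $s$ ordinary items. The two special scores then have numerators

$$\frac1{2s}\Big(|T|-s\pm\sum_{j\in T}x_j\Big).$$

These are multiples of $1/(2sU)$, and the denominators are at most $3k$. So a special item earns $\theta$ if its numerator is non-negative, and $0$ otherwise. If $|T|=s$, at least one numerator is non-negative. Both are non-negative exactly when $|T|=s$ and $\sum_{j\in T}c_j=0$. Hence $\mathrm{OPT}=2\theta$ on yes-instances and $\mathrm{OPT}=\theta$ on no-instances, which proves (a).

For (b), replace each value $z$ by $(z-1)/\theta$ and each reward $f(y)$ by $f(\theta y+1)/\theta$. This divides $F$ by $\theta$. ∎

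## B Proof of Theorem 1

We use the search primitive of [1, Definition 3].

**Definition 2 (Approximate $k$-Nearest Neighbor Search)** *An $\epsilon$-approximate search preprocesses a set $G$ of items. Given $u$, it returns $\min\{k,|G|\}$ distinct items of $G$ with their values. The $\ell$-th returned value is at least the $\ell$-th largest value in $G$ minus $\epsilon$. Its expected amortized runtime is bounded by $k\text{-ANN}(|G|,d_v,k,\epsilon)$, a function that is non-decreasing and concave in its first argument.*

The search is *sub-linear* if $k\text{-ANN}(n,d_v,k,\epsilon)=O((k/\epsilon)^{O(1)}n^{1-c(\epsilon)})$ with $c(\epsilon)>0$, suppressing polynomial factors in $d_v$. Appendix C recalls a randomized implementation.

The two hypotheses of the full theorem also come from [1]. First, there are functions $0\le g\le1$ and $h\ge0$ such that

$$f_i(x-\eta)\ge(1-g(\eta))f_i(x)-h(\eta)\qquad\text{for all } i,\ x\in\mathbb R,\ \eta>0. \tag{1}$$

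Second, we are given vectors $a_i,b_j\in\mathbb R^r_{\ge0}$ such that

$$1-\gamma\le \frac{W_{ij}}{a_i^\top b_j}\le1+\gamma\qquad\text{for all } i,j. \tag{2}$$

**Theorem 2** *Assume (1) and (2), with $0\le\gamma\le1/2$. For $0<\epsilon\le1/2$, put*

$$\eta=2\gamma+21e^{8R^2}\epsilon,\qquad L=\min\{\epsilon^{-2d},\,(2r/\epsilon)^{2r}\}.$$

*There is an algorithm with*

$$\mathrm{ALG}\ge(1-g(\eta))^2\,\mathrm{OPT}-2k\,h(\eta)$$

*and expected amortized runtime*

$$O\Big(L\tau\cdot k\text{-ANN}\big(\tfrac n\tau,d_v,k,\epsilon\big)+L\tau\,(2kr/\epsilon)^{7r}\Big),$$

*where the implied constant is absolute.*

This statement compares with [1, Theorem 2] as follows.

- **Guarantee.** If $g(x),h(x)=O(x)$, then
$$\mathrm{ALG}\ge(1-c(\epsilon+\gamma))\,\mathrm{OPT}-c(\epsilon+\gamma)k, \tag{3}$$
where $c$ depends only on $R$, $g$ and $h$. This is the form of guarantee that Propositions 5 and 6 of [1] combine to give. Taking $c\ge8$, the empty set satisfies (3) whenever $\epsilon>1/8$ or $\gamma>1/2$, so every parameter range is covered. If $h=0$, there is no additive loss.

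- **Runtime.** Since $2r\le2^r\le\epsilon^{-r}$, the second term is at most $\epsilon^{-16dr^2}(\tau k)^{7r^2}$. For $\epsilon\le1/8$, this is within the term $\epsilon^{-2dr^2/\epsilon}(1+\gamma)^r(\tau k)^{r^2/\epsilon}$ of [1]. The first term is within theirs because $L\le\epsilon^{-2d}$.

- **The printed error term.** The statement in [1] reads $\mathrm{ALG}\ge(1-\epsilon)(1-\gamma)\mathrm{OPT}-c\epsilon\gamma k$, although its proof adds the errors as in (3). At $\gamma=0$ and $\epsilon=1/4$, the printed form would solve the NP-hard instances of Proposition 1(a) in polynomial time. Here we read its hidden dependence on $1/W_{\min}$ as polynomial. Those instances have $1/W_{\min}\le9n$, and since always $1/W_{\min}\ge n$, an unrestricted dependence would permit exhaustive search.

### B.1 Rounding

**Lemma 1** *Let $y$ and $y'$ be the averages of numbers $z_j\in[-1,1]$ under positive weights $\omega_j$ and $\omega'_j$. If $|\omega_j-\omega'_j|\le\theta\omega_j$ for all $j$, then $|y-y'|\le2\theta$.*

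**Proof of Lemma 1.** Since $\sum_j\omega'_j(z_j-y')=0$,

$$|y-y'|\sum_j\omega_j=\Big|\sum_j(\omega_j-\omega'_j)(z_j-y')\Big|\le2\theta\sum_j\omega_j.\qquad∎$$

Let $M=\lceil r/\epsilon\rceil$, so that $M+1\le2r/\epsilon$. Round the values to $\tilde z_j=\lfloor Mz_j\rfloor/M$. Then $\tilde z_j\in[-1,1]$ and $z_j-\epsilon\le\tilde z_j\le z_j$. The algorithm computes $\tilde z_j$ only for retrieved items.

**Lemma 2** *One can compute offline vectors $\tilde a_i,\tilde b_i\in\{0,\frac1M,\dots,1\}^r$, with all $\tilde a_i^\top\tilde b_j>0$ and at most $L$ distinct pairs $(\tilde a_i,\tilde b_i)$, such that the rounded scores*

$$\tilde y_i(S)=\frac{\tilde a_i^\top\sum_{j\in S}\tilde z_j\tilde b_j}{\tilde a_i^\top\sum_{j\in S}\tilde b_j}$$

*satisfy $|\tilde y_i(S)-y_i(S)|\le\eta-2\epsilon$ for every user, every $S$ and every $i\in S$.*

**Proof of Lemma 2.**

*Scaling.* Multiply each $a_i$ by $\sum_jw_{ij}$, so that (2) holds with $w_{ij}$ in place of $W_{ij}$. With $\kappa=2e^{R^2}$, this gives

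$$1/\kappa\le a_i^\top b_j\le\kappa.$$

We may ignore any coordinate in which all the $b_j$ vanish. Rescale each other coordinate $\ell$ so that $\max_jb_{j\ell}=1$, applying the inverse factor to the $a_i$. Choosing $j$ with $b_{j\ell}=1$ shows, by non-negativity, that $a_{i\ell}\le a_i^\top b_j\le\kappa$. Thus all the vectors $a_i/\kappa$ and $b_j$ lie in $[0,1]^r$.

*Construction.* Greedily choose a maximal set of queries with pairwise distances greater than $4R\epsilon$. The balls of radius $2R\epsilon$ around them are disjoint and lie in a ball of radius $2R$. By volume, there are at most $\epsilon^{-d}$ of them. By maximality, each item $i$ has a chosen representative $i'$ with $\|q_i-q_{i'}\|_2\le4R\epsilon$. Do the same for the keys, and let $j''$ be the key representative of $j$.

Obtain $\tilde a_i$ from $a_{i'}/\kappa$, and $\tilde b_j$ from $b_{j''}$, by rounding each entry up to a multiple of $1/M$. Rounding up keeps the inner products positive. The pair $(\tilde a_i,\tilde b_i)$ is determined by $(i',i'')$ and lies in a grid of size $(M+1)^{2r}$. It therefore takes at most $L$ values.

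*Error.* Change the weights in three steps:

$$w_{ij}\ \longrightarrow\ w_{i'j''}\ \longrightarrow\ a_{i'}^\top b_{j''}\ \longrightarrow\ \kappa\,\tilde a_i^\top\tilde b_j.$$

The first step changes the exponent by at most $8R^2\epsilon$, so its relative error is at most $e^{8R^2\epsilon}-1\le e^{8R^2}\epsilon$ by convexity. The second changes the weight by at most $\gamma\,a_{i'}^\top b_{j''}$. The third changes it by at most $2\kappa r/M\le2\kappa^2\epsilon\,a_{i'}^\top b_{j''}$.

Apply Lemma 1 to each step, and then replace each $z_j$ by $\tilde z_j$. The score moves by at most

$$2e^{8R^2}\epsilon+2\gamma+4\kappa^2\epsilon+\epsilon\ \le\ 2\gamma+19e^{8R^2}\epsilon\ \le\ \eta-2\epsilon.\qquad∎$$

Both phases work with the rounded reward $\tilde F(S)=\sum_{i\in S}f_i(\tilde y_i(S))$.

### B.2 Phase One (Retrieval)

The *type* of item $i$ is $(\tilde a_i,\tilde b_i,f_i)$. Offline, build an $\epsilon$-approximate search on the items of each type. When $u$ arrives, query every search and let $I$ be the set of returned items. Then $|I|\le kL\tau$.

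**Proposition 2 (Phase One)** *Finding $I$ takes expected amortized time at most $L\tau\cdot k\text{-ANN}(n/\tau,d_v,k,\epsilon)$. For every feasible $S$, there is a type-preserving injection $\pi:S\to I$ such that*

$$\tilde y_{\pi(i)}(\pi(S))\ge\tilde y_i(S)-2\epsilon\qquad\text{for all } i\in S.$$

**Proof of Proposition 2.** Each pair $(\tilde a,\tilde b)$ gives $\tau$ possibly empty types of total size at most $n$. By concavity and monotonicity, searching them costs at most $\tau\cdot k\text{-ANN}(n/\tau,d_v,k,\epsilon)$. There are at most $L$ pairs.

Within each type, list the items of $S$ by decreasing value, and let $\pi$ send the $\ell$-th of them to the $\ell$-th item returned for that type. Definition 2 gives $z_{\pi(j)}\ge z_j-\epsilon$, so $\tilde z_{\pi(j)}\ge\tilde z_j-2\epsilon$. Since $\pi$ preserves types, it preserves every weight $\tilde a_i^\top\tilde b_j$. Each weighted average therefore falls by at most $2\epsilon$. ∎

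### B.3 Phase Two (Ranking)

**Proposition 3 (Phase Two)** *An exact maximizer $\hat S$ of $\tilde F$ over the feasible subsets of $I$ can be found in time $O(L\tau(2kr/\epsilon)^{7r})$.*

**Proof of Proposition 3.** Relabel $I$ as $[m]$. Define the *signatures*

$$\sigma_j=(1,\ \tilde z_j\tilde b_j,\ \tilde b_j),\qquad\sigma(S)=\sum_{j\in S}\sigma_j.$$

A set is feasible exactly when its signature lies in the grid

$$\mathcal G=\{0,\dots,k\}\times\big(\tfrac1{M^2}\mathbb Z\cap[-k,k]\big)^r\times\big(\tfrac1M\mathbb Z\cap[0,k]\big)^r.$$

Call $t=(s,\alpha,\beta)\in\mathcal G$ a *target* if $\tilde a_i^\top\beta>0$ for all $i\in I$. The signature of every non-empty feasible set is a target. Fix a target $t$, and give item $i$ the profit

$$p_i=f_i\big(\tilde a_i^\top\alpha\,/\,\tilde a_i^\top\beta\big).$$

Every $S\subset I$ with $\sigma(S)=t$ then has $\tilde F(S)=\sum_{i\in S}p_i$.

For $x\in\mathcal G$, let $D_j(x)$ be the largest total profit of a subset of $[j]$ with signature $x$. Set $D_j(x)=-\infty$ if there is no such subset or if $x\notin\mathcal G$. The only finite entry of $D_0$ is $D_0(0)=0$. Since subsets of feasible sets are feasible,

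$$D_j(x)=\max\{D_{j-1}(x),\ D_{j-1}(x-\sigma_j)+p_j\}\qquad(x\in\mathcal G).$$

Backtracking from $D_m(t)$ gives a best set with signature $t$, if one exists. Let $\hat S$ be the best among these sets, over all targets, and the empty set.

The total time is $O(rm|\mathcal G|^2)$. Put $P=2r/\epsilon$. Since $M+1\le P$,

$$|\mathcal G|=(k+1)(2kM^2+1)^r(kM+1)^r\le2k(2k^2P^3)^r.$$

Using $m\le kL\tau$ and $r4^r\le P^r$, we get $rm|\mathcal G|^2\le4L\tau(kP)^{7r}$. ∎

### B.4 Completing the Proof

**Proof of Theorem 2.** The algorithm outputs $\hat S$. Propositions 2 and 3 give the runtime.

Let $S^*$ be optimal for (P), and let $\pi$ be its injection from Proposition 2. That proposition and Lemma 2 give

$$\tilde y_{\pi(i)}(\pi(S^*))\ge y_i(S^*)-\eta\quad(i\in S^*),\qquad\quad y_i(\hat S)\ge\tilde y_i(\hat S)-\eta\quad(i\in\hat S).$$

Apply the non-decreasing function $f_i$ to each inequality, use (1), and sum over the at most $k$ items. Since $f_{\pi(i)}=f_i$, we obtain

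$$\tilde F(\pi(S^*))\ge(1-g(\eta))\,\mathrm{OPT}-kh(\eta),\qquad F(\hat S)\ge(1-g(\eta))\,\tilde F(\hat S)-kh(\eta).$$

Proposition 3 gives $\tilde F(\hat S)\ge\tilde F(\pi(S^*))$. As $0\le g\le1$ and $h\ge0$, it follows that

$$F(\hat S)\ge(1-g(\eta))^2\,\mathrm{OPT}-2kh(\eta).\qquad∎$$

**Proof of Theorem 1.** If the rewards are $\Lambda$-Lipschitz, then (1) holds with $g=0$ and $h(x)=\Lambda x$. Also (2) holds with $\gamma=0$. Apply Theorem 2 with accuracy $\delta=c_0\epsilon/k$, for a constant $0<c_0\le1/2$. The loss is at most $42\Lambda e^{8R^2}c_0\epsilon$. Since $\mathrm{OPT}=\Omega(1)$, this is at most $\epsilon\,\mathrm{OPT}$ when $c_0$ is small enough.

Because $L\le(2r/\delta)^{2r}$, the runtime is

$$O\Big((k/\epsilon)^{O(r)}\big(1+k\text{-ANN}(n,d_v,k,\delta)\big)\Big).$$

For a sub-linear search, this has the stated form. ∎

## C Implementing the Search

Like [1], Appendix B treats the search as a primitive. For completeness, we recall a randomized implementation for $\|u\|_2,\|v_i\|_2\le1$ and accuracy $\delta\le1$.

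We use the following result of [7]. For $0<\alpha\le1$, any $n$ points in $\mathbb R^D$ admit a randomized data structure of polynomial size with query time $\operatorname{poly}(D,1/\alpha)\,n^{1-\Omega(\alpha)}$. For each fixed query, with probability at least $2/3$, it returns a point whose Euclidean distance from the query is at most $1+\alpha$ times the minimum.

Append two coordinates so that $u$ and all $v_i$ become unit vectors with the values $z_i$ unchanged. Then $\|u-v_i\|_2^2=2-2z_i$. With $\alpha=\delta/6$, a successful query therefore returns an item whose value is within $\delta$ of the largest.

To obtain $k$ items, separate them at random, as in color-coding [8]. Assign the items independently and uniformly to $k^2$ buckets. The top $k$ items land in different buckets with probability at least $1/2$. Given $p\in(0,1/2)$, take $O(\log(1/p))$ independent assignments, and build $O(\log(k/p))$ independent data structures on each bucket. Query them all, and return the $k$ best distinct items found, in decreasing order of value.

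With probability at least $1-p$, some assignment separates the top $k$ items and each of their buckets has a successful query. In that event, for every $\ell\le k$, the buckets of the top $\ell$ items supply $\ell$ distinct items whose values are at least the $\ell$-th largest value minus $\delta$. This is the requirement of Definition 2. The query time is $\operatorname{poly}(k,d_v,1/\delta,\log(1/p))\,n^{1-\Omega(\delta)}$.

With $p=\epsilon/(2L\tau)$, all searches succeed, and the guarantee of Theorem 1 holds, with probability at least $1-\epsilon$. Replacing any output of negative reward by the empty set gives $\mathbb E[\mathrm{ALG}]\ge(1-2\epsilon)\mathrm{OPT}$. After halving $\epsilon$, this is the guarantee in expectation stated in [2].
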